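# Overlap graphs of DNA fragments: trading mismatches for length

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fragment assembly, one string is joined to another when a suffix of the first and a prefix of the second, of equal length at least $k$, differ in at most $e$ positions. We study which graphs arise in this way. For $\log^{18}n\le e<n$ and $r\ge n^6$, we show that $n$ strings of length at most $r$ produce $2^{\Theta(\min\{n^2,\,ne\log r\})}$ different graphs. For $\log^{18}n\le e\le n/\log n$, length $2^{\Theta(n/e)}$ is sufficient for every digraph on $n$ nodes and necessary for almost all of them. For smaller $e$, our bounds on these exponents differ by a polylogarithmic factor. The negative results hold for every alphabet and every $k$. The constructions are binary and work for $e<k\le n$. Insertions and deletions are not considered.

**Key words:** *Computational Biology, Overlap Graphs, Readability, Approximate String Matching.*

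## 1 Introduction

Let $s_1,\dots,s_n$ be strings over an alphabet $\Sigma$, and let $k\ge1$ and $e\ge0$ be integers. The *$(k,e)$-overlap graph* of these strings has nodes $1,\dots,n$. For $i\ne j$, it has the arc $(i,j)$ if, for some $w\ge k$, the last $w$ characters of $s_i$ and the first $w$ characters of $s_j$ differ in at most $e$ positions. All digraphs in this paper are loopless, and logarithms have base 2.

Assembly algorithms look for paths in this graph. It is therefore natural to ask whether the graph can be arbitrary, or whether short fragments force it to be special.

The question has been studied for exact overlaps. Ferreira, de Souza and Wakabayashi [FSW02] realized bipartite digraphs of maximum degree 3, without 2-cycles, by strings of length at most 7, in order to prove that the Minimum $k$-Contig Problem is $\mathcal{NP}$-hard. Braga and Meidanis [BM02] realized every digraph, by strings whose length is exponential in the degree. Chikhi, Medvedev, Milanič and Raskhodnikova [CMMR16] called the least possible length the *readability*, and showed that its maximum lies between $\Omega(n)$ and $O(2^n)$ (see also [CJK+18]).

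Real fragments contain errors. The model with a bounded number of differing characters is proposed in [FSW02], where its treatment is left for future work. The structural rules used for exact overlaps fail in this model.

**Example 1.1:** Exact overlaps of one length for the arcs $(1,2)$, $(3,2)$ and $(3,4)$ force the arc $(1,4)$. Now let $k=3$ and $e=1$, and take the strings AAA, AAC, ACC, CCC. The first three arcs are present and $(1,4)$ is absent.

We show that strong restrictions nevertheless survive. In the range where our bounds meet, each fragment contributes $\Theta(e\log r)$ bits to the graph, until all $n(n-1)$ bits are used. This is what it would cost to write down $e$ positions in the fragment.

**Theorem 1.2** *(a) For $n\ge2$, $e\ge0$ and $r\ge1$, at most*
$$2^{O(n(e+\log^{18}n)\log(nr))}$$
*digraphs on $n$ nodes are $(k,e)$-overlap graphs of strings of length at most $r$, counting all alphabets and all $k$ together.*

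*(b) If $n$ is large, $0\le e<k\le n$ and $r\ge n^6$, then binary strings of length at most $r$ give $2^{\Omega(\min\{n^2,\,n(e+1)\log r\})}$ different $(k,e)$-overlap graphs.*

**Theorem 1.3** *(a) There is a constant $c>0$ such that, for every $e\ge0$, almost all digraphs on $n$ nodes require a string longer than $2^{cn/(e+\log^{18}n)}$, whatever the alphabet and $k$.*

*(b) If $0\le e<k\le n$, then every digraph on $n$ nodes is the $(k,e)$-overlap graph of binary strings of length $n^{O(1)}2^{O(n/(e+1))}$.*

Thus the required length is $2^{\Theta(n/e)}$ for $\log^{18}n\le e\le n/\log n$. Moreover, for $e<n$, strings of polynomial length realize all digraphs if and only if $e=\Omega(n/\log n)$.

The closest results we know concern two strings. The approximate occurrences of one pattern in one text can be encoded concisely, both for mismatches [CKP19] and for edits [KNW24]. We borrow from those works the idea of deriving many alignments from a few. Here the cost must be charged to strings rather than to pairs, and it must be shared among overlaps of very different lengths.

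Section 2 fixes the notation and Section 3 gives the construction. Sections 4 and 5 prove the counting bound.

## 2 A model using chains of alignments

We regard a string as a map defined on an interval of integers, and we code characters by integers. Let $U$ and $V$ be disjoint sets of $n$ nodes. Each $u\in U$ has a string $x_u$ whose last position is $0$. Each $v\in V$ has a string $y_v$ whose first position is $1$. The *inner* $w$ characters of a string are the $w$ characters nearest to this end.

A *triple* $(u,v,w)$, where $1\le w\le\min\{|x_u|,|y_v|\}$, has a *mismatch* at each $p\in[1,w]$ with $x_u(p-w)\ne y_v(p)$. The bipartite graph $G$ has the edge $uv$ if some triple $(u,v,w)$ with $w\ge k$ has at most $e$ mismatches. If both sides carry the strings $s_1,\dots,s_n$, then $G$ determines their overlap graph.

A *link* from a string $s$ to a string $s'$ consists of an interval $I$, its *window*, and an integer $a$, its *shift*. We require that $s$ is defined on $I$ and $s'$ on $I+a$. The *entries* of the link are the records $(p,s(p),s'(p+a))$ with $p\in I$ and $s(p)\ne s'(p+a)$. Its *data* are the ends of $I$, the shift and the entries. A link may also be traversed backwards.

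A *chain* is a sequence of links, each starting at the string where the previous one ends. Its shift is the sum of their shifts. Its window is the intersection of their windows, translated to the coordinates of the first string.

At a position of this window, the first and last strings differ exactly when the following holds: the position belongs to an entry of some link, and the initial character of the first such entry differs from the final character of the last one. So the mismatches are determined by comparing translated positions, window ends and characters. For a chain of $h$ links, each comparison is the sign of a linear form with $O(h)$ terms in the data.

## 3 Construction of the strings

In this section $0\le e<k\le n$. Put $m=\lfloor e/2\rfloor+1$, $b=\max\{1,\lfloor\log m\rfloor\}$ and $K=\min\{n,mb\}$. The first lemma uses Lupanov's covering by complete bipartite subgraphs [L56] (see also [KPSS25]).

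**Lemma 3.1** *The nodes of a bipartite graph with at most $K$ nodes on each side can be given binary strings of length $2n^2$ so that nodes on opposite sides are adjacent if and only if their strings differ in at most $e$ positions.*

**Proof.** Split one side into at most $m$ blocks of size at most $b$. For each nonempty subset $S$ of a block, form a complete bipartite subgraph from $S$ and the nodes whose neighbourhood in that block is $S$. These subgraphs cover the edges, and each node lies in at most $\max\{m,2^{b-1}\}=m$ of them.

Give each node the set of subgraphs containing it, padded with private elements to size $m$. The incidence vectors have length at most $2Km\le2n^2$. Adjacent nodes get vectors at distance at most $2m-2\le e$. Nonadjacent nodes on opposite sides get vectors at distance $2m>e$. □

Let $t=e+1$. For binary strings $z$ of a fixed length, define the *codeword*
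$$0^A(1^t0^t)^t\,z\,1^t,\qquad A=2t^2+t+|z|.$$

**Lemma 3.2** *Take a suffix of one concatenation of codewords and a prefix of another, both of length $w\ge t$. If $2A$ does not divide $w$, they differ in more than $e$ positions.*

**Proof.** First compare a suffix and a prefix of single codewords, of length $d$ with $t\le d<2A$. If $d\le A$, the final $1^t$ faces zeros. Otherwise put $\sigma=2A-d$. If $\sigma\ge t$, the first block $1^t$ faces zeros. If $\sigma<t$, the first character of each of the $t$ blocks $1^t0^t$ faces a zero.

In general, let $d=w\bmod 2A$. The comparison includes a suffix and a prefix of single codewords of length $d$. If $w>2A$, it also includes such a pair of length $2A-d$. One of the lengths that occur is at least $t$. □

Split the nodes into $s=\lceil n/K\rceil$ groups of nearly equal size. Each group has between $K/3$ and $K$ nodes. For $1\le\tau\le s$, let $P_\tau$ be the set of pairs of distinct nodes that go from a group $a$ to one of the groups $a+1,\dots,a+\tau$ (modulo $s$).

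**Theorem 3.3** *Every digraph with all arcs in $P_\tau$ is the $(k,e)$-overlap graph of binary strings of length $O(n^2(2K)^\tau)$.*

**Proof.** We first build strings of *symbols*, extending the concatenation step of [BM02]. A symbol has a *name* and a binary *field* of length $2n^2$. The field is zero unless we specify it.

- Step 1

Start with empty strings $x_i$ and $y_i$. In round $j=1,\dots,\tau$, treat each pair of groups $(a,a+j)$, with nodes $u_1,\dots,u_\alpha$ and $v_1,\dots,v_\beta$ respectively. Form
$$W=y_{v_1}\bullet\cdots\bullet y_{v_\beta}\star x_{u_1}\bullet\cdots\bullet x_{u_\alpha},$$
where every separator gets a new name. Replace $x_{u_i}$ by the prefix of $W$ ending with its displayed copy. Replace $y_{v_i}$ by the suffix starting with its displayed copy. In each new string, set the field of $\star$ to the vector that Lemma 3.1 gives that node for the arcs from the first group to the second. A round multiplies one plus the maximum length by at most $2K$.

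Consider exact overlaps of the sequences of names. An overlap that is new in a round contains a separator of that round. Hence its two strings come from the same $W$ and are aligned as in $W$. So each treated pair $(u,v)$ has exactly one overlap of names, and other pairs have none. Within this overlap, only the field of that round's $\star$ can differ.

- Step 2

Put $s_i=y_i\,\#_i\,x_i$, with new names $\#_i$. For $i\ne j$, the overlaps of names from $s_i$ to $s_j$ are those from $x_i$ to $y_j$.

- Step 3

There are $O(n^2)$ names. Replace each symbol by the codeword whose $z$ consists of its name in binary, with every bit repeated $t$ times, followed by its field. Then $k\le A=O(n^2)$.

By Lemma 3.2, an overlap of length at least $k$ with at most $e$ mismatches aligns whole codewords. It therefore aligns equal names. Its mismatches are those of the single field found in Step 1, and Lemma 3.1 completes the proof. □

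**Proof of Theorems 1.2(b) and 1.3(b).** If $K=n$, one round realizes all digraphs with length $O(n^3)$. Otherwise $\log(2K)/K=O(1/(e+1))$, and $\tau=s$ gives Theorem 1.3(b).

For Theorem 1.2(b), take $\tau=\min\{s,\lfloor\log r/(2\log 2K)\rfloor\}\ge1$. The length is $O(n^2\sqrt r)$, which is at most $r$. The set $P_\tau$ contains all pairs if $\tau=s$, and at least $\tau nK/3$ pairs otherwise. □

## 4 Auxiliary lemmas

**Lemma 4.1** *For every $t\ge1$, the sign vector of $m$ given linear forms in $N$ real variables can be specified with $N\log t+3m/t+1$ bits.*

**Proof.** An arrangement of $m$ hyperplanes in $\mathbb R^N$ has at most $\sum_{i\le N}2^i\binom mi$ faces. This sum is at most $t^N(1+2/t)^m$. □

A *$\rho$-occurrence* of $Z$ in $T$ is a position where $Z$ matches a substring of $T$ with at most $\rho$ mismatches. We use the following theorem of Charalampopoulos, Kociumaka and Wellnitz [CKW20]. For $1\le\rho\le|Z|$, either $Z$ has $O(\rho|T|/|Z|)$ $\rho$-occurrences in $T$, or there is a primitive string $P$ with $|P|\le|Z|/(128\rho)$ such that $Z$ differs from a prefix of $PPP\cdots$ in at most $2\rho$ positions.

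**Lemma 4.2** *Let $E$ be large, $1\le\rho\le E^2$, $|Z|\ge L/2$ and $|T|\le4L$. If $Z$ has at least $E^4$ $\rho$-occurrences in $T$, then $Z$ differs in at most $2\rho$ positions from a string of period at most $L/E^3$.*

**Proof.** We have $E^4\le4L$, so $\rho\le|Z|$, and the second alternative above holds. Suppose two occurrences are at distance $d$ with $0<d<|P|$. Then $PPP\cdots$ and its translate by $d$ differ in at most $6\rho$ of $127\rho|P|$ consecutive positions. As $P$ is primitive, they differ at least once in every $|P|$ positions, a contradiction. Hence $(E^4-1)|P|\le4L$. □

The next proof adapts the counting of closed walks used to find rainbow cycles [J23], [JS24], [KLLT24]. The trace inequality in it is familiar from matrix concentration [T16].

**Lemma 4.3** *Let a loopless multigraph have $N$ nodes and more than $4\kappa^2N$ edges. Each edge has an integer shift, which changes sign with the direction of traversal. Suppose that from each node the walks with $\kappa$ edges reach at most $T$ pairs (end node, total shift), where $NT<2^\kappa$. Then there is a nonempty closed walk of total shift zero with at most $2\kappa$ edges, all distinct.*

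**Proof.** Pass to a nonempty subgraph in which all degrees $d_x$ exceed $4\kappa^2$. For an edge $f$ with shift $a$ from $x$ to $y$, let $M_f(\theta)$ be the Hermitian matrix with entry $\exp(\mathrm i a\theta)/\sqrt{d_xd_y}$ at $(x,y)$, its conjugate at $(y,x)$, and zeros elsewhere. Let $W=\sum_fM_f$, and let $\tau_j$ be the average of $\operatorname{tr}W^{2j}$ over $\theta\in[0,2\pi]$. Then $\tau_j$ is the total weight of the closed walks of length $2j$ and shift zero, where a walk weighs the product of $1/d_x$ over the nodes it leaves.

The matrix $\sum_fM_f^2$ is diagonal, with entries at most $1/(4\kappa^2)$. When $a+b$ is even,
$$\operatorname{tr}(M_fW^aM_fW^b)\le\operatorname{tr}(M_f^2W^{a+b}).$$
To see this, diagonalize $W$ and apply the weighted inequality of arithmetic and geometric means to each product of eigenvalues. It follows that the walks using the same edge at two prescribed steps weigh at most $\tau_{j-1}/(4\kappa^2)$. If the conclusion fails, summing over pairs of steps gives $\tau_j\le\tau_{j-1}/2$ for $1\le j\le\kappa$. Thus $\tau_\kappa\le N2^{-\kappa}$.

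Now let $x$ have maximum degree. Let $P(y,a)$ be the probability that $\kappa$ random steps from $x$ end at $y$ with shift $a$. By reversibility and the Cauchy–Schwarz inequality,
$$\tau_\kappa\ge\sum_{y,a}P(y,a)^2\,d_x/d_y\ge1/T,$$
a contradiction. □

Say that a pair $(w,\lambda)$ *serves* $(w',\lambda')$ if $\lambda\ge\lambda'$ and $w2^{-\lambda}<w'\le w$.

**Lemma 4.4** *Consider finitely many pairs $(w,\lambda)$ with $1\le w\le r$ and $\lambda\in\{\lambda_0,4\lambda_0,16\lambda_0,\dots,\lambda_{\max}\}$, where $\lambda_0>0$. Some subset serves all of them and has $\sum\lambda\le\frac32(\log r+\lambda_{\max})$.*

**Proof.** Scan the pairs by decreasing $\lambda$, and then by decreasing $w$. Select each pair that is not yet served, and give it the interval $(\log w-\lambda,\log w]$. Selected intervals of equal length are disjoint.

An interval that meets a longer one contains the right end of the longer one, and we charge it there. An interval of length $\lambda$ is charged total length at most $\lambda/4+\lambda/16+\dots\le\lambda/3$. The intervals charged to no other are disjoint, so their total length is at most $\log r+\lambda_{\max}$. □

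## 5 Counting the overlap graphs

We prove Theorem 1.2(a) by describing the graph $G$ of Section 2 with few bits. Set
$$\Lambda=\lceil\log n\rceil,\qquad E=e+\Lambda^{18},\qquad J=\lfloor\log r\rfloor+\Lambda+1.$$

**Theorem 5.1** *Given $n$, $e$ and $r$, every graph $G$ arising from strings of length at most $r$ can be specified with $O(nJE)$ bits.*

The idea is as follows. While the overlap length doubles $\lambda$ times, we replace a string by one of a few *representatives* and $O(E)$ corrections. The representatives are so few that their alignments can be described precisely. We choose $\lambda$ so that only $2^{O(\lambda)}$ overlaps per node and per doubling need to be tested. A correction then costs $O(\lambda)$ bits, which makes $O(E)$ bits per node and per doubling.

**Proof.** We may assume that $n$ is large and $EJ<n$, since otherwise $n^2$ bits suffice. Put
$$g=\Lambda^8,\qquad h=22\Lambda,\qquad \rho=7hE,\qquad \rho'=8h\rho\le E^2.$$
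The *levels* are $\lambda_0=\lfloor\frac12\log E\rfloor,\ 4\lambda_0,\ 16\lambda_0,\dots$, up to the first one, $\lambda_{\max}$, that is at least $\Lambda$. Note that $E=2^{O(\lambda)}$ for every level $\lambda$.

The *scale* of a length $w$ is the power of two $L$ with $L\le w<2L$. There are at most $J$ scales. With each edge we associate its shortest triple having $w\ge k$ and at most $e$ mismatches. The length and scale of the edge are those of this triple.

### 5.1 Two kinds of edges

An *$L$-background* is a two-way infinite string of period at most $L/E^3$. A *deviation* of a string from a background is a position where they differ. By the theorem of Fine and Wilf [FW65], distinct two-way infinite strings with periods at most $q$ differ within any $2q$ consecutive positions. In particular:

(1) Two $L$-backgrounds are equal if they differ in at most $5E^2$ positions of an interval of length at least $L/3$.

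In each translation class of backgrounds fix one member $Q$, and write $q$ for its least period. A *placement* of a background $B$ in that class is an integer $a$ with $B(p)=Q(p+a)$ for all $p$. The placements form a residue class modulo $q$. The one with $p+a\in[0,q)$ is said to be *pinned at $p$*.

An edge $uv$ of length $w$ and scale $L$ is *periodic* if $y_v$ has at most $10E$ deviations on $[1,w]$ from some $L$-background. Otherwise it is *aperiodic*. In the periodic case, $x_u$ has at most $11E$ deviations on $(-w,0]$ from the corresponding translate. By (1), the background at an end $x$ of a periodic edge depends only on $x$ and $L$. We denote it by $B(x,L)$.

### 5.2 Representatives

We now discard $O(nJE/\Lambda)$ edges. Every other edge, of length $w$ say, receives a level $\lambda$. Each of its ends receives a link from its own string to a representative. The window of this link is the inner $w$ characters, and the shift moves them away from the origin by at most $w2^{-\lambda}$. Representatives for $U$ end at $0$, and those for $V$ start at $1$.

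**Aperiodic edges.** Let $\mathcal T$ be a set of triples. Call $(u,v,w)\in\mathcal T$ *$\lambda$-crowded in $\mathcal T$* if both of the following hold:

- at least $g$ nodes $u'$ have a triple $(u',v,w')\in\mathcal T$ with $w\le w'\le(1+2^{-\lambda})w$;
- at least $g$ nodes $v'$ have a triple $(u,v',w')\in\mathcal T$ with $w'$ in the same range.

(2) At most $2nJg2^\lambda$ combinations $(u,v,L)$ have a triple of scale $L$ in $\mathcal T$ that is not $\lambda$-crowded in $\mathcal T$.

Indeed, fix $v$ and cut $[L,2L)$ into $2^\lambda$ equal intervals. In each interval, the shortest triple violating the first condition shows that all such triples involve fewer than $g$ nodes $u$. The second condition is symmetric.

Let $\mathcal N$ be the set of all triples with at most $2E$ mismatches. Discard the aperiodic edges that are not $\lambda_0$-crowded in $\mathcal N$. There are at most $2nJg\sqrt E\le2nJE/\Lambda$ of them. Give every other aperiodic edge the largest level at which it is crowded in $\mathcal N$.

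Each such edge supplies two sets of at least $g$ nodes. By random sampling, some set of $O(n\Lambda/g)$ nodes meets all these sets. We take the strings of these nodes as representatives. For the edge $(u,v,w)$, choose a sampled node $u'$ as in the first condition. Aligning $x_u$ with $x_{u'}$ through $y_v$ gives the required link, with at most $3E$ entries. The end $v$ is treated symmetrically.

**Periodic edges.** At each scale $L$, group the nodes $x$ for which $B(x,L)$ is defined into *classes*, according to the associated string $Q$. A periodic edge lies within a class. For each class, let $M$ be the smaller of its numbers of nodes in $U$ and in $V$. Discard the periodic edges of classes with $M<g^2$. There are at most $2nJg^2\le2nJE/\Lambda$ of them.

Give each other class, and its periodic edges, the largest level $\lambda$ with $2^\lambda\le E\sqrt M$. Then $M\le2^{8\lambda}$, also when $\lambda=\lambda_{\max}$. Hence:

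(3) At each scale, at most $2n2^{8\lambda}$ pairs $uv$ lie within classes of level $\lambda$.

Cut $Q$ at the points $\lfloor iq/\lceil\sqrt M\,\rceil\rfloor$, $i\in\mathbb Z$, and take the resulting left and right halves as representatives. Every integer has a cut point on each side within distance $q/\sqrt M\le w2^{-\lambda}$. This gives the required links, with at most $11E$ entries. A class creates at most $2\lceil\sqrt M\,\rceil\le4M/g$ representatives, so a scale creates at most $4n/g$.

Until Section 5.6, we ignore the discarded edges.

### 5.3 Pieces and sites

For each node and each of the two kinds, apply Lemma 4.4 to the pairs (length, level) of the edges of that kind at that node. The links of the selected pairs are called *pieces*. A piece inherits the kind and level of its edge. We obtain:

(4) The sum of the levels of all pieces is $O(nJ)$.

Let $x$ be an end of an edge $f$ of length $w$ and scale $L$. Assign to $(f,x)$ a piece of $x$, of the same kind, that serves it. Its shift is less than $w$ in absolute value. So it carries the inner $w$ characters of $x$ to an interval $[\alpha,\beta]$ among the inner $4L$ characters of a representative. The *site* of $(f,x)$ consists of this representative, the scale $L$, and the numbers $\lfloor100h\alpha/L\rfloor$ and $\lfloor100h\beta/L\rfloor$.

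A representative created by a class is used at $O(\Lambda)$ scales. So $O(nJ\Lambda/g)$ pairs (representative, scale) are in use, and each has $O(\Lambda^2)$ sites. The number $N$ of sites therefore satisfies
$$N=O(nJ/\Lambda^5),\qquad N\le2n^2.$$

For each site, fix one of its intervals $[\alpha,\beta]$. The *centre* of the site is $c=\lfloor(\alpha+\beta)/2\rfloor$. Its *core* is this interval with $\lfloor L/4\rfloor$ positions removed at each end. The site is *soft* if, on the core, the representative has at most $2\rho$ deviations from an $L$-background. This background is unique by (1). Other sites are *rigid*.

The *range* of a soft site is the largest interval around $c$, within the inner $4L$ characters, that has at most $\rho'$ deviations at positions $\ge c$ and at most $\rho'$ at positions $<c$. The *site links* go from the representative to $Q$. Their window is the range, and their shifts are the placements pinned at $c$ or at a deviation in the range. They share all data except the shift, so together they need $O(\rho')$ numbers.

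### 5.4 Chains for the aperiodic edges

Let $f=uv$ be aperiodic. Composing its alignment with its two pieces gives a link $f^*$ between their representatives, with at most $7E$ entries. We view $f^*$ as an edge between the two sites of $f$.

**Claim 1.** *There is a set of $O(\Lambda^3N)$ links $f^*$ with the following property. Call these links, together with the site links, the skeleton. Then the window of every $f^*$ is covered by the windows of two skeleton chains, each having at most $h$ links and the same end strings and shift as $f^*$.*

(Proof of Claim 1) Consider a walk on sites with at most $h$ links $f^*$, and translate everything to the coordinates of its first site. The definition of a site gives:

(5) The left ends of all the windows, and of the fixed interval of the first site, are within $\lfloor L/100\rfloor$ of one another. The same holds for the right ends.

Suppose both sites of $f$ are soft. Under $f^*$, their cores share at least $L/3$ positions, where their backgrounds differ at most $4\rho+7E$ times. By (1), $f^*$ aligns the backgrounds exactly. We distinguish three cases.

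*Case 1. Both sites are soft, and the window of $f^*$ lies in both ranges.*

Some position of the window is a deviation of both representatives. Otherwise every deviation there would be an entry of $f^*$. Then $y_v$ would have at most $7E+3E$ deviations on $[1,w]$, and $f$ would be periodic. The two site links pinned at a common deviation form a chain with the shift of $f^*$, and this chain covers its window.

*Case 2. One of the sites is rigid.*

Take a walk with at most $h$ links that starts at a rigid site. By (5), it carries the core to a $\rho$-occurrence among the inner $4L$ characters of the last representative. By Lemma 4.2, each end site allows fewer than $E^4$ total shifts. A walk made of links of this case reaches a rigid site after at most one step, and there are at most $n^2$ choices for that step. So from any site, such walks reach at most $n^2\cdot2n^2\cdot E^4\le2n^8$ pairs (end site, shift).

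*Case 3. Both sites are soft, and the window leaves one of the ranges.*

There are two symmetric types, right and left. Suppose the window leaves a range on the right. In common coordinates, let $D$ and $D'$ be the sets of deviations of the two representatives that lie in the window, at or after the respective centres. One of these sets has more than $\rho'$ elements. The stretch between the centres lies in both cores, so
$$|D\,\triangle\,D'|\le7E+2\rho\le3\rho.$$
Hence both sets have at least $4h\rho$ elements.

Call the first $4h\rho$ deviations at or after the centre the *signature* of a site. The link $f^*$ carries all but at most $3\rho$ elements of either signature into the other. Along a walk with at most $h$ links of this type, some element of the first signature thus reaches the last signature. So each end site allows at most $(4h\rho)^2\le E^4$ total shifts.

It remains to choose links for Case 2 and for the two types of Case 3. Among any $3h^2N+1$ such links, more than $h^2N$ belong to the same one of these three types. Lemma 4.3 applies to them with $\kappa=h/2$, since $2n^2\cdot2n^8<2^{11\Lambda}$. It gives a closed walk of shift zero with at most $h$ links, all distinct. Take the link whose window has the smallest right end. By (5), the other links form a chain, with its shift, that covers the right half of its window.

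So in any set of these links, at most $3h^2N$ members have a right half that is not covered by such a chain of other members. The same holds for left halves.

We now sample, in the manner of [KKT95]. Choose $12h^2N$ of the links at random, or all of them if there are no more than that. By symmetry, a further random link has an uncovered half with probability less than $1/2$. Hence some choice covers both halves of at least half of the links. Repeating this $O(\Lambda)$ times on the links that remain proves the claim.

An *aperiodic certificate* for a pair $uv$ consists of an aperiodic piece of $u$, an aperiodic piece of $v$, and two skeleton chains of at most $h$ links between their representatives. It gives two chains from $x_u$ to $y_v$. It is *valid* if these have the same shift $w\ge1$ and their windows together cover $(-w,0]$. It then determines the mismatches of the triple $(u,v,w)$.

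There are $n^{O(\Lambda)}$ aperiodic certificates. By Claim 1, an aperiodic edge of level $\lambda$ has a valid one whose pieces have level at least $\lambda$.

### 5.5 Chains for the periodic edges

Let $x$ be an end of a periodic edge of scale $L$. On the corresponding interval, the representative has at most $22E$ deviations from the translate of $B(x,L)$. So the site is soft with this background, and its range contains the interval. We call the pair (piece, site) a *route* of $(x,L)$.

At most two periodic pieces of $x$ of each level serve a given scale. Hence $(x,L)$ has $O(\Lambda^3)$ routes. With any of its site links, a route is a chain from the string of $x$ to $Q$, and its shift is a placement of $B(x,L)$. We *list* the following placements for the route:

(i) the shifts of these chains;

(ii) the placements in $[-2q,2q)\cup[k,k+2q)$, of which there are at most six;

(iii) the placements pinned at an entry position $p$ of the piece with $q<|p|<2L$.

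**Claim 2.** *Over all scales, each entry gives rise to at most two numbers of type (iii). Every periodic edge has length $a-b$, where $a$ and $b$ are listed for its routes at $u$ and at $v$.*

(Proof of Claim 2) Suppose that $L<L'$ and $B(x,L)\ne B(x,L')$, with least periods $q$ and $q'$. These backgrounds differ in at most $22E$ of the inner $L$ positions. By Fine and Wilf, $\max\{q,q'\}>L/(46E)$. Since $q\le L/E^3$, we get $q'>L/(46E)$, and so $L'>E^2L/46$. A third background at a still larger scale has period greater than $L'/(46E)>2L$. Thus, for a given $p$, at most two distinct backgrounds satisfy the condition in (iii).

Now let $(u,v,w)$ be a periodic edge. Suppose first that some position of the overlap is a deviation of both $x_u$ and $y_v$. The two placements pinned there satisfy $w=a-b$. At each end, the position is either a deviation of the representative or an entry position $p$ of the piece. In the first situation the placement is of type (i). In the second it is of type (ii) if $|p|\le q$, and of type (iii) otherwise.

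Suppose next that there is no common deviation. Then the two strings together have at most $e$ deviations in the overlap. The triple $(u,v,w-q)$ also aligns the backgrounds, so it has at most $e$ mismatches. By minimality, $k\le w<k+q$. Take the placement $b\in[0,q)$ and put $a=w+b$. Both are of type (ii). This proves the claim.

A *periodic certificate* for a pair $uv$ within a class consists of a route and a listed placement at each end, say $a$ and $b$. The two routes are joined by a link from $Q$ to itself. Its shift is the multiple of $q$ that makes the total shift $a-b$, and it has no entries. The certificate is *valid* if $w=a-b\ge1$ and the window of this chain contains $(-w,0]$. At each scale a pair has $E^{O(1)}$ periodic certificates.

### 5.6 The description

The numbers introduced above may be very large. We never write them down. We treat them as variables and record only the signs of certain linear forms.

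The following variables are called *public*:

- $k$ and the powers $1,2,\dots,2^J$;
- all data of the skeleton;
- the window ends and shifts of the pieces, and the placements of type (ii);
- the entries in a sample, in which each entry of each aperiodic piece is included independently with probability $\Lambda^{-2}$.

The other entries and the placements of type (iii) are *private*. Each piece has $O(E)$ private variables.

**Claim 3.** *The sample can be chosen so that there are $O(nJE/\Lambda^2)$ public variables and the following holds. For every valid aperiodic certificate, comparisons of public data determine the number of mismatches to within $E/2$.*

(Proof of Claim 3) The skeleton has $O(\Lambda^3NE+N\rho')=O(nJE/\Lambda^2)$ variables. By (4) and Markov's inequality, the sample obeys the same bound with probability at least $1/2$.

Fix a valid certificate and a position of its overlap. Let $\chi_{00}$ indicate that the two representatives differ there. Define $\chi_{10}$ by putting $x_u$ in place of the first representative, $\chi_{01}$ by putting $y_v$ in place of the second, and $\chi_{11}$ by doing both. Then
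$$\chi_{11}=\chi_{00}+(\chi_{10}-\chi_{00})+(\chi_{01}-\chi_{00})+(\chi_{11}-\chi_{10}-\chi_{01}+\chi_{00}).$$
The first term is determined by the skeleton. The second vanishes except at an entry of the piece of $u$, and is determined by that entry and the skeleton. The third is symmetric. The fourth vanishes unless both pieces have an entry there, and is determined by these two entries.

Keep each of the last three terms only if the entries it needs are sampled, and multiply these terms by $\Lambda^2$, $\Lambda^2$ and $\Lambda^4$ respectively. Summing over all positions gives an unbiased estimate of the number of mismatches. At most $6E$ positions contribute random amounts. These amounts are independent and at most $5\Lambda^4$ in absolute value.

By Hoeffding's inequality, the error exceeds $E/2$ with probability at most $2\exp(-E/(1200\Lambda^8))$. Since $E\ge\Lambda^{18}$, a union bound over the $n^{O(\Lambda)}$ certificates proves the claim.

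The description of $G$ is written in three steps.

- Step 1: the discrete data

Write down the discarded edges. Give numerical names to the representatives, sites and strings $Q$. For each piece and each skeleton link, record its end strings and the number of its variables, treating the links of one site together. For each piece, also record its kind, level and scale, and which entries are sampled. For each $(x,L)$, record its class, its routes and its number of placements of type (ii). All this takes $O(nJE)$ bits.

For each variable of type (iii), record the scales at which it is listed. A piece of level $\lambda$ serves $O(\lambda)$ consecutive scales, so this takes $O(E\lambda)$ bits per piece. By (4), the total is again $O(nJE)$.

- Step 2: the public comparisons

Record the signs of all linear forms in the public variables that have $O(\Lambda)$ terms and integer coefficients of size $n^{O(1)}$. The constants are chosen large enough for the comparisons needed here. There are $n^{O(\Lambda)}$ such forms. Lemma 4.1, with $t$ equal to their number, gives $O(\Lambda^2)$ bits per variable, and so $O(nJE)$ bits in all.

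A reader of the description now knows which aperiodic certificates are valid, and knows their estimates. Let $\mathcal K$ be the set of triples that have a valid aperiodic certificate with estimate at most $3E/2$. By Claim 3, $\mathcal K$ contains the triples of all undiscarded aperiodic edges, and $\mathcal K\subseteq\mathcal N$.

The reader knows the lengths of these triples only as linear forms. The recorded signs suffice to compare the lengths, to find their scales, and to decide crowdedness in $\mathcal K$ at every level.

- Step 3: the private comparisons

For each level $\lambda$, the reader selects certificates whose two pieces have level at least $\lambda$, as follows.

Select all such periodic certificates for pairs within classes of level $\lambda$. Also select the first such valid aperiodic certificate, if there is one, for each triple of $\mathcal K$ that satisfies both conditions below:

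(A) $\lambda=\lambda_{\max}$, or the triple is not $4\lambda$-crowded in $\mathcal K$;

(B) it is among the $E^4$ longest triples of $\mathcal K$ with the same nodes and scale.

Every undiscarded edge has a valid certificate for its triple selected at its own level. For periodic edges this follows from Claim 2. For an aperiodic edge $(u,v,w)$, condition (A) holds because its level is maximal in $\mathcal N$ and $\mathcal K\subseteq\mathcal N$. If (B) failed, the first $w$ characters of $y_v$ would have at least $E^4$ $2E$-occurrences in the inner $2L$ characters of $x_u$. By Lemma 4.2 the edge would then be periodic.

By (2) and (3), at most $nJ2^{O(\lambda)}$ certificates are selected at level $\lambda$. For $\lambda_{\max}$ we use $n\le2^{\lambda_{\max}}$ in place of (2). For each certificate, the signs of $E^{O(1)}$ linear forms determine its validity, whether $w\ge k$, and its exact number of mismatches. These forms are known after Step 2. We record their signs.

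Let $N_\lambda$ be the number of pieces of level at least $\lambda$. The forms of level $\lambda$ involve only the public variables and $O(EN_\lambda)$ private ones. Lemma 4.1, with a suitable $t=2^{O(\lambda)}$, bounds the cost of this level by
$$O\bigl(\lambda EN_\lambda+\lambda nJE/\Lambda^2+nJ\bigr).$$
The levels grow geometrically, so (4) gives $\sum_\lambda\lambda N_\lambda=O(nJ)$. The total cost of Step 3 is therefore $O(nJE)$.

Finally, the reader outputs the discarded edges, together with every pair that has a selected valid certificate with $w\ge k$ and at most $e$ mismatches. Each of these pairs is an edge, and every edge is among them. Thus the output is $G$. □

This proves Theorem 1.2(a).

**Proof of Theorem 1.3(a).** Let $\log r\le cn/(e+\log^{18}n)$. If $r\le e$, the overlap graph is determined by which strings have length at least $k$. So there are at most $2^n$ such graphs.

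Let $r>e$. If $e\le\sqrt n$, then $E\log n=o(n)$. If $e>\sqrt n$, then $\log(nr)\le3\log r$. In both cases, for small $c$ and large $n$, Theorem 1.2(a) allows at most $2^{n^2/2}$ of the $2^{n(n-1)}$ digraphs. □

**Remark.** In the model of [FSW02] with reverse complements, the graph is determined by the overlap graph of $2n$ strings. The bound of Theorem 1.2(a) therefore holds in that model as well.

## 6 Conclusions and future research

For $\log^{18}n\le e\le n/\log n$, the ability of overlap graphs to represent all digraphs is governed by the product $e\log r$, and the threshold has order $n$. In particular, fragments of polynomial length with $o(n/\log n)$ permitted mismatches produce only $2^{o(n^2)}$ graphs, however large the alphabet.

We have not determined the order of the exponent for $e<\log^{18}n$, and the constant 18 has not been optimized. Our proof also uses the fact that an alignment has a single shift. It remains open whether the same trade-off holds when insertions and deletions are allowed.
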